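# When Smooth Pasting Is Sufficient: Multi-Dimensional Diffusions and Single-Peaked Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study discounted optimal stopping of a smooth, non-degenerate, non-explosive diffusion in $\mathbb R^n$, $n\ge2$, for smooth running payoffs that do not increase along rays from the origin. We find all diffusions and discount rates such that, for every payoff of this kind, every nonzero solution of the free-boundary problem on a bounded region is optimal. The criterion consists of two explicit local conditions on the generator. The same conditions are necessary and sufficient for the optimal strategy always to be a threshold strategy along each ray. If they fail, some polynomial payoff in the class has a solution that satisfies the strict second-order condition and is locally optimal among regions, yet is worse than immediate stopping from some initial state. For a constant diffusion matrix and an affine drift, the criterion holds exactly when the drift is $\beta x$ for a scalar $\beta$ not exceeding half the discount rate.

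## 1. Introduction

Suppose that an agent observes a diffusion $X_t$ in $\mathbb R^n$ with generator $\mathbb L$ and collects a payoff at the rate $f(X_t)$ until stopping. With discount rate $\rho>0$, the value is

$$U[f](x)=\sup_\tau \mathbf E^x\int_0^\tau f(X_t)e^{-\rho t}\,dt, \tag{1}$$

where $\tau$ runs over all stopping times, finite or not. Terminal payoffs are included. If $g\ge0$ is smooth and $f=\mathbb Lg-\rho g$ is bounded above, then Dynkin's formula and Fatou's lemma show that the problem with terminal payoff $g$ has value $g+U[f]$.

One usually looks for a region $G$ and a function $H$ that solve the free-boundary problem

$$\rho H-\mathbb LH=f\ \text{ in } G,\qquad H=0,\quad \nabla H=0\ \text{ on }\partial G. \tag{2}$$

Arkin and Slastnikov [2] interpret the smooth pasting condition $\nabla H=0$ as the first-order condition for maximizing, over regions $G$, the reward

$$V_G(x)=\mathbf E^x\int_0^{\tau_G} f(X_t)e^{-\rho t}\,dt,\qquad \tau_G=\inf\{t\ge0: X_t\notin G\}.$$

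They observe that economists commonly take any solution of (2) to be optimal. They refute this by a one-dimensional example and give second-order conditions that select the best threshold. They also pose an inverse problem: to determine when the optimal region belongs to a prescribed family.

In their example, $\mathbb Lg-\rho g$ is positive on two separated intervals. This is unavoidable. In one dimension, if $f$ has a single peak, every nonzero solution of (2) on a bounded region is optimal, whatever the diffusion (see the Remark in Section 2). Single-peaked payoffs describe losses that grow with the deviation from a target, as in multiproduct pricing [1]. We ask: *for which multi-dimensional diffusions does smooth pasting remain sufficient for all single-peaked payoffs?*

Earlier results impose conditions on the candidate solution. Verification theorems [4, 12] rest on the additional inequalities $H\ge0$ in $G$ and $f\le0$ outside $G$. The closest work is that of Christensen, Crocce, Mordecki and Salminen [5], who prove uniqueness for integral forms of (2) within restricted classes of regions. For Brownian motion with a positive definite quadratic terminal payoff, their candidates are assumed to be star-shaped and to contain $\{f\ge0\}$.

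Sufficient conditions on the shape of the optimal region are also known. Star-shapedness is proved for particular Brownian problems in [5, 10], and conditions for a threshold in one coordinate appear in [6]. The use of $x\cdot\nabla u$ to prove star-shapedness is classical [9]; see [8] for related results on warped products. The mechanism by which two solutions of (2) differ through a hole is familiar from quadrature domains [13]. We use both ideas.

We give a necessary and sufficient condition on the process and the discount rate. It also solves the inverse problem for star-shaped regions and single-peaked payoffs. We know of no earlier characterization of either property. Candidate regions are required to be bounded, but nothing is assumed about their shape, their regularity or the sign of $H$.

Section 2 fixes the setting. Section 3 states the criterion, proves its sufficiency, shows that threshold structure implies it, and applies it to standard models. Section 4 constructs non-optimal solutions of (2) and so completes the proof.

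## 2. Optimal stopping with single-peaked payoffs

Throughout, "smooth" means $C^\infty$. We assume that

$$\mathbb Lu=a(x)\cdot\nabla u+\tfrac12\operatorname{tr}\big(S(x)\nabla^2u\big),$$

where $a$ and $S$ are smooth, $S(x)$ is positive definite, and $X_t$ does not explode. Put

$$\mathbb A=\rho-\mathbb L,\qquad \langle u,v\rangle=\nabla u\cdot S\nabla v,\qquad \xi=x\cdot\nabla .$$

Then $\mathbb L(uv)=u\mathbb Lv+v\mathbb Lu+\langle u,v\rangle$. All rays start at the origin, and $B_R=\{|x|<R\}$.

A smooth function $f$ on $\mathbb R^n$ is *single-peaked* if $\xi f\le0$. A smooth function $\eta$ on $\mathbb R^n\setminus\{0\}$ is *angular* if $\xi\eta=0$.

A *solution* of (2) consists of a bounded open set $G$ and a function $H\in C^2(G)$, $H\not\equiv0$, such that $\mathbb AH=f$ in $G$ and both $H$ and $\nabla H$ tend to zero at $\partial G$. Such an $H$ is smooth in $G$. Extended by zero, it belongs to $C^1(\mathbb R^n)$, and $H=V_G$ by Dynkin's formula. The solution is *spurious* if $H\ne U[f]$.

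Let $C[f]=\{U[f]>0\}$ be the continuation region. Let $U_R[f]$ be the value when stopping is compulsory on leaving $B_R$. For smooth $f$ bounded above we use the following standard facts [3, 11].

**(U1)** $U[f]$ is nondecreasing in $f$, satisfies $0\le U[f]\le\sup f^+/\rho$, and is positive wherever $f>0$. Also $|U[f+c]-U[f]|\le|c|/\rho$ for constants $c$, and $U_R[f]\uparrow U[f]$ as $R\to\infty$.

**(U2)** $U=U[f]$ belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$, hence to $C^1$, and $\min(\mathbb AU-f,\,U)=0$ almost everywhere.

**(U3)** *Comparison.* Let $O$ be bounded and open, and let $u\in W^{2,p}_{\rm loc}(O)\cap C(\overline O)$ with $p>n$. If $u\ge0$ and $\mathbb Au\ge f$ in $O$, and $u\ge U$ on $\partial O$, then $u\ge U$ in $O$. If $\mathbb Au\le f$ in $O$ and $u\le U$ on $\partial O$, then $u\le U$ in $O$.

The function $U_R[f]$ is continuous, vanishes outside $B_R$, and satisfies (U2) and (U3) within $B_R$. The strong maximum principle, Hopf's lemma, Harnack's inequality and the Schauder estimates are used as in [7].

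**Lemma 1.** *Given a compact set $K$ and numbers $r,b>0$, there is $M>0$ with the following property. If $f\le b$ everywhere and $f\le-M$ within distance $r$ of $K$, then $U[f]=0$ on $K$. If moreover $K=\partial B_R$ and $f\le0$ outside $B_R$, then $U[f]=U_R[f]$.*

**Proof.** For $y\in K$, compare $U[f]$ with $b|x-y|^2/(\rho r^2)$ on $\{|x-y|<r\}$. This gives the first assertion. For the second, let $R'>R$. The function $U_{R'}[f]$ vanishes on both $\partial B_R$ and $\partial B_{R'}$. By comparison it vanishes between them and equals $U_R[f]$ in $B_R$. Let $R'\to\infty$. $\square$

**Remark.** *For $n=1$, single-peaked payoffs have no spurious solutions.* Indeed, take a component of $G$ on which $H\not\equiv0$. Integration by parts shows that on this interval $f$ is orthogonal, with respect to the speed measure, to every solution of $\mathbb Au=0$. These solutions include a positive one and one that changes sign exactly at any prescribed point. Hence $f$ changes sign at least twice, necessarily with signs $-,+,-$. So this component contains $\{f\ge0\}$, and $H$ vanishes off it. Variation of constants from its endpoints gives $H\ge0$ where $f\le0$, and the maximum principle gives $H\ge0$ in between. Thus $H\ge0$ and $\mathbb AH\ge f$ almost everywhere, so $H=U[f]$.

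## 3. Multi-dimensional diffusions. Threshold strategies along rays

From now on $n\ge2$. The analogue of a threshold region is a *star-shaped* set, that is, one that contains the segment $[0,x]$ together with each of its points $x$. Such a set assigns one threshold to each ray.

With $\theta=x/|x|$, define on $\mathbb R^n\setminus\{0\}$

$$\Gamma(x)=\Big(\sum_{i=1}^n\langle\theta_i,\theta_i\rangle\Big)^{-1}=\frac{|x|^2}{\operatorname{tr}S(x)-\theta\cdot S(x)\theta},\qquad Tv=\Gamma\,\mathbb Lv+\langle\Gamma,v\rangle .$$

Thus $1/\Gamma$ is the rate of quadratic variation of the direction $X_t/|X_t|$. The operator $T$ is elliptic, and

$$\mathbb A(\Gamma v)=-Tv+(\mathbb A\Gamma)\,v. \tag{3}$$

We introduce two conditions.

**(C1)** *Autonomy:* $T$ maps angular functions to angular functions.

**(C2)** *Monotonicity:* $\rho\Gamma-\mathbb L\Gamma$ is nondecreasing along rays.

Condition (C1) says that the direction of the diffusion generated by $T$ evolves autonomously.

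**Theorem 1.** *Under the assumptions of Section 2, with $n\ge2$, the following are equivalent:*

i) *for every single-peaked $f$, problem (2) has no spurious solution;*

ii) *for every single-peaked $f$, the region $C[f]$ is star-shaped (possibly empty);*

iii) *conditions (C1) and (C2) hold.*

We prove iii) ⇒ i) in Section 3.1, ii) ⇒ iii) in Section 3.2, and i) ⇒ ii) in Section 4.

### 3.1. Sufficiency of the conditions

Assume (C1) and (C2). The function $\gamma=\xi\Gamma/\Gamma$ equals $2+O(|x|)$ near the origin, so we set $\gamma(0)=2$. For $u\in C^1$ put

$$Du=\xi u-\gamma u .$$

This function is continuous. It equals $\Gamma\,\xi(u/\Gamma)$ away from the origin, and $Du(0)=-2u(0)$.

**Lemma 2.** *Let $u$ be smooth on a connected open set $O\not\ni0$, with $u\ge0$, $\xi\mathbb Au\le0$ and $Du\le0$. Then either $Du<0$ in $O$ or $Du\equiv0$ in $O$.*

**Proof.** Use $s=\log|x|$ and local coordinates $y$ on the sphere, so that $\xi=\partial_s$. By (C1), the coefficients of $\partial_{y_i}$ and $\partial_{y_i}\partial_{y_j}$ in $T$ do not depend on $s$. Every other term of $T$ contains $\partial_s$. Hence $\xi Tv=(T+T_1)\xi v$ for an operator $T_1$ of order at most one with smooth coefficients.

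Put $v=u/\Gamma$ and $\phi=\xi v=Du/\Gamma\le0$. Differentiating (3) and using (C2), we get

$$(T+T_1-\mathbb A\Gamma)\,\phi=(\xi\mathbb A\Gamma)\,v-\xi\mathbb Au\ge0 .$$

If $\phi$ attains the value zero, it vanishes identically by the strong maximum principle. For a zero maximum, the sign of the zero-order coefficient does not matter. $\square$

**Lemma 3.** *Let $\mathbb Ah_R=1$ in $B_R$ and $h_R=0$ on $\partial B_R$. Then $Dh_R<0$ on $\overline B_R$ for every $R>0$.*

**Proof.** By the Schauder estimates, the function $R^{-2}h_R(Ry)$ depends continuously on $R\in[0,\infty)$ in $C^1(\overline B_1)$. Its value at $R=0$ is $(1-|y|^2)/\operatorname{tr}S(0)$. Hence $R^{-2}\max Dh_R$ is continuous in $R$ and tends to $-2/\operatorname{tr}S(0)$ as $R\to0$.

If the assertion fails, then $\max Dh_R=0$ for some $R$. Since $h_R>0$ in $B_R$, we have $Dh_R(0)<0$, and $Dh_R<0$ on $\partial B_R$ by Hopf's lemma. This contradicts Lemma 2 on $B_R\setminus\{0\}$. $\square$

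**Proof of iii) ⇒ i).** Let $(H,G)$ solve (2) for a single-peaked $f$, and let $\overline G\subset B_R$.

*Step 1: $DH\le0$.* Suppose that $\kappa=\max_{\overline B_R}DH/|Dh_R|>0$, and put $u=H+\kappa h_R$. Then $Du\le0$ on $\overline B_R$, with strict inequality off $G$ and equality at some $x_0\in G$. The ratio $u/\Gamma$ is nonincreasing along rays and vanishes on $\partial B_R$, so $u\ge0$. Also $\mathbb Au=f+\kappa$ in $G$.

If $x_0\ne0$, Lemma 2 gives $Du\equiv0$ on the component of $G\setminus\{0\}$ containing $x_0$. A point of its closure farthest from the origin lies on $\partial G$, where $Du<0$. This is a contradiction.

If $x_0=0$, then $u(0)=0$ is a minimum, so $f(0)+\kappa=\mathbb Au(0)\le0$. Hence $f<0$ everywhere, and $H=V_G<0$ in $G$. Hopf's lemma, applied in a ball contained in $G$ and touching $\partial G$, now contradicts smooth pasting.

Thus $DH\le0$. It follows that $H\ge0$, and that the nonempty set $G^+=\{H>0\}$ contains $\lambda x$ whenever $x\in G^+$ and $0<\lambda\le1$.

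*Step 2: $f\le0$ outside $G^+$.* We have $\nabla H=0$ on $\partial G^+$. If $f$ were positive near a point of $\partial G^+$, Hopf's lemma in a small ball of $G^+$ touching the boundary nearby would contradict this. So $f\le0$ on $\partial G^+$.

The origin lies in the closure of $G^+$. It cannot lie on $\partial G^+$, since then $f\le0$ everywhere and $H=V_G\le0$. Therefore, for $x\notin G^+$, the segment $[0,x]$ meets $\partial G^+$, and $f(x)\le0$.

*Step 3: verification.* Let $y\in G^+$ and $d=\operatorname{dist}(y,\partial G^+)$. On the unit ball, $\widetilde H(z)=d^{-2}H(y+dz)$ solves an elliptic equation whose coefficients and right side are controlled uniformly in $y$. Write $\widetilde H=h+k$, where $k$ solves this equation with zero boundary values. Then $k$ is uniformly bounded in $C^1$, and $h\ge0$ solves the homogeneous equation.

At a point $z_0$ corresponding to contact with $\partial G^+$, we have $h(z_0)=0$ and $\nabla h(z_0)=-\nabla k(z_0)$. Harnack's inequality and Hopf's barrier give $\sup_{B_{1/2}}h\le{\rm const}\,|\nabla h(z_0)|$. Interior estimates then bound $\nabla^2H(y)$ uniformly in $y$.

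Consequently $\nabla H$ is Lipschitz on $\mathbb R^n$, and $\mathbb AH=f\mathbf 1_{G^+}\ge f$ almost everywhere. Comparison gives $H\ge U_R[f]$ for every $R$. Hence $H\ge U[f]\ge V_G=H$. $\square$

### 3.2. Necessity of the conditions for threshold structure

We test property ii) on payoffs that, away from the origin, are positive only in a thin conical layer. The first two terms in the displacement of the layer's free boundary yield (C1) and (C2).

**Lemma 4.** *Assume* ii). *Let $\eta$ be angular, with $\nabla\eta\ne0$ on a ray $\ell$, and put*

$$Q=2/\langle\eta,\eta\rangle,\qquad m=Q\,\mathbb L\eta+\langle Q,\eta\rangle .$$

*Then $m$ is constant on $\ell$, and $\mathbb AQ$ is nondecreasing along $\ell$.*

**Proof.** We may assume that $\eta=0$ on $\ell$. Fix a closed cone $\mathcal K$ around $\ell$ in which $\nabla\eta\ne0$, and put $z=\eta/\varepsilon$. For every smooth function $\Omega$ of one variable,

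$$\mathbb A\big(\varepsilon^2Q\,\Omega(z)\big)=-\Omega''(z)-\varepsilon m\,\Omega'(z)+\varepsilon^2(\mathbb AQ)\,\Omega(z). \tag{4}$$

Let $\omega(z)=z^2(1-z)^2$, and note that $-\omega''\le1$. Take $x_1,x_2\in\ell$ with $0<|x_1|<|x_2|$. We must exclude two cases. In each, $c$ is a constant to be chosen.

*Case $j=1$: $m(x_1)\ne m(x_2)$.* Replacing $\eta$ by $-\eta$ if necessary, assume $m(x_1)<m(x_2)$. Put

$$F=-\omega''(z)+\varepsilon c,\qquad e(x,z)=c+m(x)\omega'(z).$$

*Case $j=2$: $\mathbb AQ(x_1)>\mathbb AQ(x_2)$.* We consider this after the first case has been excluded for all rays, so $m$ is angular in $\mathcal K$. Put

$$F=-\omega''(z)-\varepsilon m\,\omega'(z)+\varepsilon^2c,\qquad e(x,z)=c-\mathbb AQ(x)\,\omega(z).$$

In both cases $F$ is angular in $\mathcal K$. By (4), near $x_1$ and $x_2$ and for $-1\le z\le2$,

$$\mathbb A\big(\varepsilon^2Q\,\omega(z)\big)=F-\varepsilon^je(x,z)+O(\varepsilon^{j+1}). \tag{5}$$

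The integral $J(x)=\int_0^1(1-z)e(x,z)\,dz$ equals $c/2+m(x)/30$ in the first case and $c/2-\mathbb AQ(x)/60$ in the second. So we can choose $c$ and $\delta>0$ with

$$J(x_1)+\delta<0<J(x_2)-\delta .$$

We shall construct a single-peaked $f$ with $U[f](x_1)=0<U[f](x_2)$, contrary to ii).

*The barriers.* Take small balls $O_i$ centred at $x_i$, with closures in the interior of $\mathcal K$, such that $|e(x,z)-e(x_i,z)|\le\delta$ on $O_i\times[-1,2]$. Define polynomials $d_1,d_2$ by

$$-d_1''=e(x_1,\cdot)+2\delta,\qquad d_1(0)=d_1'(0)=0,$$

$$-d_2''=e(x_2,\cdot)-2\delta,\qquad d_2(0)=d_2(1)=0 .$$

Then $d_1(1)=-J(x_1)-\delta>0$ and $d_2'(0)=J(x_2)-\delta>0$. Since also $d_1(z)=O(z^2)$, we have $\omega+\varepsilon^jd_1\ge0$ on $[-1,2]$ for small $\varepsilon$.

Let $p_i=r^6Q\,(5-z^2)$, where $r=|x-x_i|$. On $O_i\cap\{-1\le z\le2\}$, formula (4) and the product rule give, for small $\varepsilon$,

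$$\mathbb Ap_i\ge\varepsilon^{-2}r^6-{\rm const}\,(\varepsilon^{-1}r^5+r^4)\ge-{\rm const}\,\varepsilon^4 . \tag{6}$$

Choose $\Lambda$, independent of $\varepsilon$, with $\Lambda p_i\ge2/\rho$ on $\partial O_i\cap\{-1\le z\le2\}$. Put

$$u_1=\varepsilon^2Q\,(\omega+\varepsilon^jd_1)(z)+\Lambda p_1,\qquad u_2=\varepsilon^2Q\,(\omega+\varepsilon^jd_2)(z)-\Lambda p_2 .$$

By (4)–(6), in the respective balls and for $-1\le z\le2$,

$$\mathbb Au_1\ge F+\delta\varepsilon^j-O(\varepsilon^{j+1}),\qquad \mathbb Au_2\le F-\delta\varepsilon^j+O(\varepsilon^{j+1}).$$

Fix $\varepsilon$ so small that the following hold:

- $u_1\ge0$ and $\mathbb Au_1\ge F$ in $O_1'=O_1\cap\{-1<z<2\}$;
- $\mathbb Au_2\le F$ in $O_2'=O_2\cap\{0<z<1\}$, and $u_2\le0$ on $\partial O_2'$;
- $F\le2$ on $\mathcal K\cap\{-1\le z\le2\}$.

*The payoff.* Take an angular cutoff $0\le\mu\le1$, equal to $1$ on $O_2'$ and supported in $\operatorname{int}\mathcal K\cap\{-\frac12<z<\frac32\}$. Take a smooth nonincreasing radial cutoff $\alpha$, equal to $1$ near the origin and to $0$ near $\overline O_1\cup\overline O_2$. For $M>0$ set

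$$f=2\alpha+(1-\alpha)\big(\mu F-(1-\mu)M\big).$$

This function is single-peaked, $f\le2$ everywhere, and $f=F$ in $O_2'$. For large $M$ we have $f\le F$ in $O_1'$, and Lemma 1 gives $U[f]=0$ on $\overline O_1\cap\{z=-1\text{ or }z=2\}$.

Since $U[f]\le2/\rho$, comparison yields $U[f]\le u_1$ in $O_1'$. Hence $U[f](x_1)=0$.

Comparison also yields $U[f]\ge u_2$ in $O_2'$. We have $u_2(x_2)=0$, and $\nabla u_2(x_2)=\varepsilon^{j+1}Q\,d_2'(0)\nabla\eta$ is nonzero and points into $O_2'$. If $U[f](x_2)$ were zero, the gradient of the nonnegative $C^1$ function $U[f]$ would vanish at $x_2$, contradicting $U[f]\ge u_2$. So $U[f](x_2)>0$. $\square$

**Proof of ii) ⇒ iii).** Let $\ell$ and $\eta$ be as in Lemma 4. Let $\zeta$ be any angular function, shifted by a constant so that it vanishes on $\ell$. Replace $\eta$ by $\eta+\zeta^2/2$. On $\ell$ this leaves $\nabla\eta$ and $Q$ unchanged, adds $\frac12\langle\zeta,\zeta\rangle$ to $\mathbb L\eta$, and adds $2\langle\eta,\zeta\rangle\nabla\zeta$ to $\nabla\langle\eta,\eta\rangle$. Hence $m$ changes by

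$$q(\zeta)=\frac{\langle\zeta,\zeta\rangle}{\langle\eta,\eta\rangle}-4\,\frac{\langle\eta,\zeta\rangle^2}{\langle\eta,\eta\rangle^2}.$$

By Lemma 4, $q(\zeta)$ is constant on $\ell$ for every angular $\zeta$. Since

$$q(\zeta+\eta)-q(\zeta)=-6\,\frac{\langle\eta,\zeta\rangle}{\langle\eta,\eta\rangle}-3,$$

both $\langle\eta,\zeta\rangle/\langle\eta,\eta\rangle$ and $\langle\zeta,\zeta\rangle/\langle\eta,\eta\rangle$ are constant on $\ell$.

Summing the second ratio over $\zeta=\theta_1,\dots,\theta_n$ shows that $k=Q/\Gamma$ is angular in the cone $\{\nabla\eta\ne0\}$. The first ratio then shows that $\Gamma\langle\eta,\zeta\rangle$ is angular there. Now

$$m=k\,T\eta+\Gamma\langle k,\eta\rangle ,$$

so $T\eta$ is constant on $\ell$. Every angular function is a difference of two angular functions whose gradients do not vanish on $\ell$. This proves (C1).

Finally, (3) gives $\mathbb AQ=k\,\mathbb A\Gamma-Tk$. Both $k>0$ and $Tk$ are constant on $\ell$, so Lemma 4 gives (C2). $\square$

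### 3.3. Application to multi-factor models

**Corollary 1.** *Let $n\ge2$ and let $S$ be constant. The properties in Theorem 1 hold if and only if $a(x)=\beta(x)x$ for $x\ne0$, where $\beta$ is scalar and $(\rho-2\beta(x))|x|^2$ is nondecreasing along rays. For an affine drift this means that $a(x)=\beta x$ with a constant $\beta\le\rho/2$.*

**Proof.** A linear change of variables preserves rays and the stated conditions, so let $S=I$. Then $\Gamma=|x|^2/(n-1)$, and for angular $\eta$

$$(n-1)\,T\eta=\tfrac12|x|^2\Delta\eta+|x|^2\,a\cdot\nabla\eta .$$

The first term is angular. The second tends to zero at the origin, so it is angular only if it vanishes. Thus (C1) says that $a(x)$ is parallel to $x$. In that case $\mathbb A|x|^2=(\rho-2\beta)|x|^2-n$, which gives the stated form of (C2). An affine vector field that is everywhere parallel to $x$ is a constant multiple of $x$. $\square$

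So smooth pasting is sufficient for driftless Brownian factors with any non-degenerate correlation. In particular, for the quadratic payoffs of [5], every solution of (2) on a bounded open set is optimal. It is also sufficient for Ornstein–Uhlenbeck factors that revert to the peak at a common speed.

In contrast, a nonzero constant drift, however small, produces a spurious solution for some single-peaked payoff. Unequal speeds of mean reversion do the same. Both statements hold at every discount rate. For the drift $\beta x$ with $\beta>0$, spurious solutions occur exactly when $\rho<2\beta$.

## 4. Free-boundary problem and spurious solutions

Second-order conditions cannot detect the spurious solutions constructed below. At a boundary point where $G$ and $H$ are smooth, (2) gives $\frac12(\nu\cdot S\nu)H_{\nu\nu}=-f$, where $\nu$ is the unit normal. So the analogue of the strict second-order condition in [2, Proposition 2] is $f<0$ on $\partial G$.

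**Theorem 2.** *Suppose that property* ii) *of Theorem 1 fails. Then there are a single-peaked polynomial $f$, a solution $(H,G)$ of (2), and a compact set $K\subset G$ such that:*

1. *$f<0$ outside $G$, and in particular on $\partial G$;*
2. *$V_{G'}(x)\le V_G(x)$ for every $x$ and every open set $G'\supset K$;*
3. *$V_G(x_0)<0$ for some $x_0\in G$, so the solution is spurious.*

**Proof.** Let $f_0$ be single-peaked with $U[f_0](x_1)=0<U[f_0](x_2)$, where $x_1\in[0,x_2)$. Then $f_0(0)=\max f_0>0$, so $x_1\ne0$.

*Step 1: enclosing $x_1$ by continuation points.* Choose $R>|x_2|$ and $\delta>0$ with $U_R[f_0-3\delta](x_2)>0$. Let

$$N=\{x:\ 0<|x|<|x_2|,\ x/|x|\in\Sigma\},$$

where $\Sigma$ is an open spherical cap about $x_2/|x_2|$. Take the cap so small that $U_R[f_0-3\delta]>0$ on the closed outer face of $N$. Note that $x_1\in N$.

Choose $M>0$ with $f_0+M>3\delta$ on $\overline N$, and put

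$$b_\varepsilon=M\big(\alpha+(1-\alpha)\mu\big).$$

Here $\alpha$ is a smooth nonincreasing radial cutoff, equal to $1$ near the origin and supported in $B_\varepsilon$. The angular cutoff $0\le\mu\le1$ equals $1$ on $\partial\Sigma$ and is supported within angular distance $\varepsilon$ of it. Then $b_\varepsilon$ is single-peaked, equals $M$ on the lateral boundary of $N$ and at its vertex, and tends to zero in $L^n(B_{R+2})$ as $\varepsilon\to0$.

For any $M'$ there is a polynomial $P$, with $\xi P<0$ away from the origin, such that

$$\begin{aligned}
P&\le f_0+b_\varepsilon-\delta &&\text{on }\overline B_{R+2},\\
P&\ge f_0+b_\varepsilon-3\delta &&\text{on }\overline B_R,\\
P&\le-M' &&\text{outside }B_{R+1}.
\end{aligned} \tag{7}$$

To obtain it, take a small $\kappa>0$. Approximate $f_0+b_\varepsilon-2\delta-\kappa|x|^2$ in $C^2(\overline B_{R+2})$ by a polynomial $P_0$ with $\nabla P_0(0)=0$. For a close enough approximation, $\xi P_0\le-\kappa|x|^2$ on this ball. Then take $P=P_0-\big(|x|/(R+\frac12)\big)^{2k}$ with $k$ large.

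We have $P\le f_0(0)+M$. By Lemma 1 we can therefore fix $M'$ so that $U[P+c]=U_{R+2}[P+c]$ for all $c\le M$. Krylov's estimate [11] bounds the expected integral of $b_\varepsilon$ up to the exit from $B_{R+2}$ by ${\rm const}\,\|b_\varepsilon\|_{L^n(B_{R+2})}$. Together with (7), this gives

$$U[P]\le U[f_0]+o(1)\quad\text{uniformly as }\varepsilon\to0 .$$

Fix a ball $O$ centred at $x_1$ with $\overline O\subset N$. Choose $\kappa'>0$ so that $u=U[f_0]+\kappa'|x-x_1|^2$ satisfies $\mathbb Au\ge f_0-\delta$ in $O$. For small $\varepsilon$ we have $P\le f_0-\delta$ in $O$ and $U[P]\le u$ on $\partial O$. Comparison gives $U[P](x_1)=0$. We fix such an $\varepsilon$.

On the other hand, $U[P]>0$ on $\partial N$. On the outer face this follows from $U[P]\ge U_R[f_0-3\delta]$, and on the rest of $\partial N$ it follows from $P>0$. Also $P+M>0$ on $\overline N$.

*Step 2: filling the hole.* Let $c_*$ be the largest $c\in[0,M]$ for which $U[P+c]$ has a zero in $\overline N$. By Step 1 and (U1), this number exists, $c_*<M$, and the zeros of $U[P+c_*]$ in $\overline N$ form a compact subset of $N$.

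Take a smooth $\chi\ge0$ that is positive at these zeros and has compact support $K\subset N$. Dynkin's formula gives, for every stopping time $\tau$,

$$\mathbf E^x\int_0^\tau\mathbb A\chi(X_t)e^{-\rho t}\,dt\le\chi(x), \tag{8}$$

with equality for the exit time from any open set containing $K$.

Put $Z_c=U[P+c+\mathbb A\chi]$. By (8), $Z_c\le U[P+c]+\chi$, so $Z_c$ has bounded support for $c\le M$. For $c_*<c\le M$ equality holds, because the bounded region $C[P+c]$ contains $K$ and its exit time is optimal for $P+c$. By continuity,

$$Z_{c_*}=U[P+c_*]+\chi>0\quad\text{on }\overline N .$$

Fix $c<c_*$ so close to $c_*$ that $Z_c>0$ on $\overline N$, and set

$$f=P+c,\qquad G=\{Z_c>0\},\qquad H=Z_c-\chi .$$

Then $\mathbb AH=f$ in $G$. Near $\partial G$ the function $H$ coincides with the nonnegative $C^1$ function $Z_c$, so both pasting conditions hold. Also $H>0$ on $\partial N$. Thus $(H,G)$ is a solution of (2), and $H=V_G$.

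*Step 3: the three assertions.* Near the complement of $G$ we have $\chi=0$, so $f\le0$ outside $G$ by (U1). Suppose that $f(y)=0$ at some $y\notin G$. Then $y\ne0$ and $\xi f(y)<0$. So there is a small ball in $\{f>0\}\setminus K\subset G$ with $y$ on its boundary. Hopf's lemma gives $\nabla Z_c(y)\ne0$, a contradiction. This proves assertion 1.

For open $G'\supset K$, equality in (8) gives $V_{G'}+\chi\le Z_c=V_G+\chi$. This is assertion 2.

Finally, let $x_0\in N$ be a zero of $U[P+c_*]$. Using $\tau_G$ for the payoff $P+c_*$, we obtain

$$0\ge V_G(x_0)+(c_*-c)\,\mathbf E^{x_0}\int_0^{\tau_G}e^{-\rho t}\,dt>V_G(x_0).$$

This proves assertion 3. $\square$

Theorem 2 gives i) ⇒ ii), so the proof of Theorem 1 is complete.

**Example.** Let $X_t$ be Brownian motion with a nonzero constant drift in $\mathbb R^n$, $n\ge2$, and let $\rho>0$. By Corollary 1, Theorem 2 applies. Since $\mathbb L$ lowers the degree of polynomials, the equation $\mathbb Lg-\rho g=f$ has a polynomial solution $g$. For this terminal payoff, the pair $(g+H,G)$ satisfies continuous pasting, smooth pasting and the strict second-order condition. No small displacement of $\partial G$ improves the rule $\tau_G$ from any initial state. Yet from $x_0$ this rule earns less than $g(x_0)$.

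**Remark.** The payoffs constructed here are not claimed to be concave or quasi-concave. For single-peaked payoffs in those smaller classes, (C1) and (C2) remain sufficient, but we do not know whether they are necessary. Solutions of (2) on unbounded regions, which arise in investment models with monotone payoffs, are not covered.
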